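# ON THE GLOBAL CONVERGENCE OF THE TWO-STAGE FEASIBLE DIRECTION ALGORITHM: A CORRECTED THEOREM, A SHORT PROOF AND A COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The main theorem of Herskovits' report on the two-stage feasible direction algorithm asserts that every accumulation point of the iterates is a Kuhn-Tucker point. With the linear search taken over the whole admissible interval, this is false. We give a counterexample in $\mathbb R^3$, with a $C^2$ objective and one convex quadratic constraint.

We give a short proof of a corrected theorem, for $C^1$ data and a compact feasible level set of regular points. For the original algorithm, accumulation points are stationary, and they are Kuhn-Tucker points if the iterates or the multiplier estimates converge. If the step size is bounded and one test of the linear search is tightened, every accumulation point is a Kuhn-Tucker point, with no further assumption on the problem.

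**Résumé :**

Un contre-exemple montre que l'algorithme de directions réalisables en deux étapes peut avoir des points d'accumulation qui ne sont pas de Kuhn-Tucker. Sous les hypothèses initiales de compacité et de régularité, une preuve courte rétablit la conclusion lorsque le pas est borné et qu'un test de la recherche linéaire est renforcé.

## 1. INTRODUCTION AND PRELIMINARIES

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g_i(x)\le 0,\qquad i=1,\dots,m. \tag{1.1}$$

Herskovits [1] solves it by computing a descent direction and deflecting it into the feasible region. The direction vanishes at every stationary point, whatever the signs of the multipliers. The difficult part of a convergence proof is therefore to exclude negative multipliers.

Theorem 3.1 of [1] claims to exclude them at every accumulation point $\bar x$. Its proof takes a constraint $g_h$ active at $\bar x$, and uses iterates tending to $\bar x$ at which $g_h$ increases. The function $g_h$ does increase infinitely often, but it need not do so near $\bar x$.

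For related methods, the same difficulty has been handled in two ways. One is to add a hypothesis: isolation of the stationary points in the work of Panier, Tits and Herskovits [2], or conditions such as strict complementarity for Hessian barrier methods [3]. See also [4] for mirror descent. The other is to change the direction so that it steers away from the unwanted points, as Bakhtiari and Tits do [5].

We show that **Theorem 3.1 of [1] is false as stated**, so it cannot be proved at that strength. We recover its full conclusion, under its own hypotheses and with the same directions, by changing the linear search alone. The proof needs neither the eigenvalue estimates of [1], nor closed algorithmic maps, nor second derivatives. Its main point is that, near a negative multiplier, the square root of the slack grows at least in proportion to the distance travelled.

Section 2 states the algorithm and Section 3 proves its convergence. Section 4 treats equality constraints, and Section 5 gives the counterexample. No result of [1] is assumed. Our statements about [1] concern the report, which we have not compared with the journal version.

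### NOTATIONS

We write $s_i=-g_i$ for the slacks, $A=[\nabla g_1,\dots,\nabla g_m]$ and $e=(1,\dots,1)^T$. The feasible region is $\Omega$, and $\Omega_a=\{x\in\Omega: f(x)\le a\}$. Norms are Euclidean.

### DEFINITIONS

**Definition 1.1.** A point $x\in\Omega$ is *stationary* if some $\lambda\in\mathbb R^m$ satisfies $\nabla f(x)+A(x)\lambda=0$ and $\lambda_ig_i(x)=0$ for all $i$. It is a *Kuhn-Tucker point* if this holds with $\lambda\ge0$.

**Definition 1.2.** A point $x\in\Omega$ is *regular* if the gradients of the constraints active at $x$ are linearly independent.

## 2. STATEMENT OF THE ALGORITHM

Our hypothesis is that of [1], with $C^1$ constraints in place of $C^2$.

**(H)** The set $\Omega_a$ is compact, its points are regular, and $f,g_1,\dots,g_m$ are $C^1$ near it.

Fix $\rho_0>0$, $\alpha,\gamma_0\in(0,1)$ and positive continuous functions $r_i$ on $\Omega_a$. Put $D=\operatorname{diag}(r_is_i)$. We introduce two more parameters, $\sigma\in[0,1)$ and $T\in(0,\infty]$.

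**Step 0.** Take $x=x^0\in\Omega_a$ with all $s_i(x^0)>0$, and $\rho=\rho_0$.

**Step 1.** Find $d_0,\lambda_0$ from
$$d_0=-(\nabla f+A\lambda_0),\qquad A^Td_0=D\lambda_0. \tag{2.1}$$
Stop if $d_0=0$.

**Step 2.** If $\rho\,e^T\lambda_0>1-\alpha$, replace $\rho$ by $(1-\alpha)/(2e^T\lambda_0)$. Then find $d,\lambda$ from
$$d=-(\nabla f+A\lambda),\qquad A^Td=D\lambda-\rho|d_0|^2e. \tag{2.2}$$

**Step 3.** Let $I(x)$ be the largest subinterval of $[0,T]$ containing $0$ on which, for every $i$,
$$s_i(x+td)\ge\gamma_0\,s_i(x)\qquad\text{if }\lambda_i\ge0, \tag{2.3}$$
$$s_i(x+td)\ge s_i(x)+\sigma t\,\nabla s_i(x)^Td\qquad\text{if }\lambda_i<0. \tag{2.4}$$
Choose $t$ minimizing $f(x+td)$ over $I(x)$.

**Step 4.** Replace $x$ by $x+td$ and return to Step 1.

Two remarks explain the new parameters.

- The *original algorithm* is the case $\sigma=0$, $T=\infty$. Here each $\tau_i$ in Step 3 of [1] has its natural meaning, the largest step that constraint $i$ allows.

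- By (2.2),
$$\nabla s_i^Td=-r_i\lambda_is_i+\rho|d_0|^2, \tag{2.5}$$
which is positive if $\lambda_i<0$. The original test only prevents such a slack from decreasing. With $\sigma>0$ the slack must gain a fraction of its predicted increase, as in Armijo's rule.

## 3. GLOBAL CONVERGENCE

We assume (H) and show in turn that:

i) $d$ is a continuous descent direction;

ii) the search interval does not collapse near a point where $d_0\neq0$;

iii) accumulation points are stationary and, in the cases stated below, have nonnegative multipliers.

**Lemma 3.1.** *For fixed $\rho\in(0,\rho_0]$, the systems (2.1) and (2.2) define continuous functions $d_0,\lambda_0,d,\lambda$ on $\Omega_a$. We have $|d|\le C|d_0|$, with $C$ independent of $x$ and $\rho$. Wherever $\rho\,e^T\lambda_0\le1-\alpha$,*
$$\nabla f^Td\le-\alpha|d_0|^2. \tag{3.1}$$

*Proof.* Let $W=A^TA+D$. If $y^TWy=0$, then $Ay=0$ and $y_i=0$ for every inactive constraint, so $y=0$ by regularity. Thus $W$ is invertible, and
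$$\lambda_0=-W^{-1}A^T\nabla f,\qquad \lambda=\lambda_0+\rho|d_0|^2W^{-1}e,\qquad d=d_0-\rho|d_0|^2AW^{-1}e.$$
These formulas give continuity and, by compactness, the constant $C$. With (2.1) they also give
$$\nabla f^Td=-|d_0|^2-\lambda_0^TD\lambda_0+\rho|d_0|^2e^T\lambda_0,$$
which implies (3.1). ∎

**Lemma 3.2.** *Fix $\rho\in(0,\rho_0]$ and $\bar x\in\Omega_a$ with $d_0(\bar x)\ne0$. There is $t_*>0$ such that $[0,t_*]\subset I(x)$ for all $x\in\Omega_a$ near $\bar x$.*

*Proof.* Near $\bar x$, the number $(1-\sigma)\rho|d_0|^2$ is bounded away from zero. Since $\nabla s_i$ is continuous, there is $t_*\in(0,T)$ such that, for $x$ near $\bar x$, $0\le t\le t_*$ and all $i$,
$$s_i(x+td)\ \ge\ s_i+t\nabla s_i^Td-(1-\sigma)t\rho|d_0|^2\ =\ (1-tr_i\lambda_i)s_i+\sigma t\rho|d_0|^2. \tag{3.2}$$
If $\lambda_i<0$, this implies (2.4), by (2.5). If $\lambda_i\ge0$, it implies (2.3) once $t_*$ is so small that $t_*r_i\lambda_i\le1-\gamma_0$ on $\Omega_a$. ∎

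The algorithm is therefore well defined. The minimum in Step 3 is attained because $\{t\in I(x):x+td\in\Omega_a\}$ is compact. The iterates $x^k$ are strictly feasible, and they remain in $\Omega_a$ because $f$ decreases. If the algorithm stops, (2.1) gives $\lambda_0=0$ and $\nabla f=0$, so it stops at a Kuhn-Tucker point.

**Theorem 3.1.** *Assume (H), and let $\bar x$ be an accumulation point of an infinite sequence $\{x^k\}$ generated by the algorithm.*

*(a) The point $\bar x$ is stationary.*

*(b) If $\{\lambda_0(x^k)\}$ converges, in particular if $\{x^k\}$ converges, then $\bar x$ is a Kuhn-Tucker point.*

*(c) If $\sigma>0$ and $T<\infty$, then $\bar x$ is a Kuhn-Tucker point.*

*Proof.* Each change of $\rho$ at least halves it, and $e^T\lambda_0$ is bounded. Hence $\rho$ changes finitely often, and we may take it to be constant. Inequality (3.1) holds at every iterate, and so at $\bar x$.

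(a) Suppose $d_0(\bar x)\neq0$. For $x^k$ near $\bar x$ and $0\le t\le t_*$, monotonicity of $f(x^k)$ and Lemma 3.2 give
$$f(\bar x)\le f(x^{k+1})\le f\big(x^k+t\,d(x^k)\big).$$
In the limit, $f(\bar x)\le f(\bar x+t\,d(\bar x))$ on $[0,t_*]$, contradicting (3.1). Thus $d_0(\bar x)=0$. By (2.1), $\bar x$ is stationary with multiplier $\lambda_0(\bar x)=\lambda(\bar x)$.

For (b) and (c), suppose $\lambda_h(\bar x)<0$, so that $s_h(\bar x)=0$. It suffices to prove that
$$\lambda_h(x^k)<0\quad\text{for all large }k. \tag{3.3}$$
Indeed, (2.4) then makes the positive sequence $s_h(x^k)$ eventually nondecreasing, so it cannot accumulate at $0$.

(b) By (a) and compactness, $d_0(x^k)\to0$. Hence $\lambda(x^k)$ and $\lambda_0(x^k)$ have the same limit $\lambda(\bar x)$, and (3.3) follows.

(c) Choose $\varepsilon>0$ such that $\lambda_h<0$ on the compact set $B=\{x\in\Omega_a:|x-\bar x|\le3\varepsilon\}$. By (2.5) and $|d|\le C|d_0|$, a small enough $c>0$ satisfies
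$$\sigma\nabla s_h^Td\ \ge\ c\,(s_h+|d|^2)+c^2T|d|^2\ \ge\ 2c\sqrt{s_h}\,|d|+c^2T|d|^2\qquad\text{on }B.$$
As $t\le T$, test (2.4) yields $s_h(x+td)\ge\big(\sqrt{s_h(x)}+ct|d|\big)^2$. That is,
$$c\,|x^{k+1}-x^k|\le\sqrt{s_h(x^{k+1})}-\sqrt{s_h(x^k)}\qquad\text{whenever }x^k\in B. \tag{3.4}$$

Again $d_0(x^k)\to0$. Thus $|x^{k+1}-x^k|\le TC|d_0(x^k)|\to0$, and $(r_h\lambda_hs_h)(x^k)\to0$ by (2.5). We can therefore choose $K$ such that $|x^K-\bar x|\le\varepsilon$ and, for all $k\ge K$,
$$|x^{k+1}-x^k|\le\varepsilon,\qquad\text{and}\qquad \sqrt{s_h(x^k)}\le c\varepsilon\ \text{ if }x^k\in B.$$
If $x^K,\dots,x^k\in B$, summing (3.4) gives $|x^k-x^K|\le\sqrt{s_h(x^k)}/c\le\varepsilon$. Then $|x^{k+1}-\bar x|\le3\varepsilon$. By induction the sequence stays in $B$, which proves (3.3). ∎

Parts (a) and (b) condense Herskovits' arguments. He attributes the passage to the limit in (a) to Han. The induction in (c) is familiar from convergence proofs based on the Łojasiewicz inequality [6]. Here (3.4) takes the place of that inequality.

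For $C^2$ constraints, as assumed in [1], the original tests can be kept if the step bound is small.

**Corollary 3.1.** *Assume (H), with the $g_i$ of class $C^2$ near $\Omega_a$. There is $T_0>0$, independent of $x^0$, such that for $\sigma=0$ and $T\le T_0$ every accumulation point is a Kuhn-Tucker point. If the $g_i$ are affine, any finite $T$ will do.*

*Proof.* If $M>0$ bounds $e^T\lambda_0$ on $\Omega_a$, then always $\rho\ge\min\{\rho_0,(1-\alpha)/(2M)\}$. Uniformly on $\Omega_a$, for small $t$,
$$|s_i(x+td)-s_i-t\nabla s_i^Td|\le Lt^2|d|^2\le LC^2t^2|d_0|^2$$
with some constant $L$. So (3.2) holds with $\sigma=\frac12$ on a fixed interval $[0,T_0]$. In the affine case it holds for all $t\ge0$. Test (2.4) is then satisfied throughout $[0,T]$ for both $\sigma=0$ and $\sigma=\frac12$. The two algorithms coincide, and Theorem 3.1(c) applies. ∎

## 4. EQUALITY CONSTRAINTS

Add to (1.1) the constraints $g_i=0$ for $m<i\le m+p$. Their multipliers may have either sign. Following an idea of Mayne and Polak [7], Herskovits applies the algorithm to
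$$\min\ f-\sum_{i>m}c_ig_i\quad\text{subject to}\quad g_i\le0,\qquad i=1,\dots,m+p. \tag{4.1}$$
His choice of the $c_i$ uses a maximum over a compact set. We make explicit that this set must not depend on them.

**Theorem 4.1.** *Let $Q$ be a compact set of feasible points of (4.1), near which the data are $C^1$. Suppose that, at each point of $Q$, the gradients of all the equality constraints and of the active inequality constraints are linearly independent. If all $c_i$ are large enough, every Kuhn-Tucker point of (4.1) in $Q$ is a Kuhn-Tucker point of the problem with equalities.*

*Proof.* Consider the pairs $(x,\nu)\in Q\times\mathbb R^{m+p}$ with
$$\nabla f(x)+\sum_i\nu_i\nabla g_i(x)=0,\qquad \nu_ig_i(x)=0\quad(i\le m).$$
They satisfy $|\nu|\le\bar c$ for some $\bar c$. Otherwise, dividing by $|\nu|$ and passing to a limit would contradict the independence assumption.

Take all $c_i>\bar c$. A Kuhn-Tucker point $x\in Q$ of (4.1), with multiplier $\mu\geq0$, gives such a pair: $\nu_i=\mu_i$ for $i\le m$, and $\nu_i=\mu_i-c_i$ for $i>m$. For $i>m$ we get $\mu_i>0$, hence $g_i(x)=0$. So $x$ satisfies the equalities, and $\nu$ is the required multiplier. ∎

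Thus parts (b) and (c) of Theorem 3.1 yield Kuhn-Tucker points of the problem with equalities, provided (4.1) satisfies (H) for these $c_i$ and the iterates remain in $Q$.

## 5. A COUNTEREXAMPLE

We make the iterates spiral along chords of a cylinder. Where the multiplier is nonnegative, each step halves the slack. Where it is negative, the curvature of the cylinder cancels the deflection exactly, and the slack does not change.

Spirals are a classical source of nonconvergent gradient trajectories. See the "Mexican hat" in [6], and [8] for discrete iterations. What is specific here is their interaction with test (2.4).

**Theorem 5.1.** *Let $n=3$, $m=1$, $g(x)=\frac12(x_1^2+x_2^2-1)$, $r\equiv1$, $\alpha=\gamma_0=\frac12$ and $\rho_0=\frac14$. Let $\sigma=0$ and $1\le T\le\infty$. There are a function $f\in C^2(\mathbb R^3)$, with every $\Omega_a$ compact, and a strictly feasible starting point, for which the iterates accumulate at a point that is not a Kuhn-Tucker point.*

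Every feasible point is regular, and $\Omega_a$ has nonempty interior for large $a$. So all the hypotheses of [1] hold.

*Proof.* We prescribe the iterates and the gradients at them, and then construct $f$. The index $k$ is large throughout, and the run will start at a large index. Asymptotic estimates refer to $k\to\infty$ and are uniform on the sets mentioned.

**i) The iterates.** Put $\theta_k=\log k$ and $\eta_2=\frac14$. Let $\eta_{k+1}=\eta_k/2$ if $\cos\theta_k\ge0$, and $\eta_{k+1}=\eta_k$ otherwise. Define
$$x^k=\Big(\sqrt{1-2\eta_k}\,\cos\theta_k,\ \sqrt{1-2\eta_k}\,\sin\theta_k,\ 1/\theta_k\Big),$$
so that $g(x^k)=-\eta_k$.

The interval $[\theta_k-3\pi,\theta_k]$ contains an interval of length $\pi$ on which the cosine is nonnegative. Hence at least a fixed positive fraction of the indices $j<k$ have $\cos\theta_j\ge0$, and $\eta_k\to0$ exponentially. Since $\theta_k\to\infty$ and $\theta_{k+1}-\theta_k\to0$, the point $\bar x=(-1,0,0)$ is an accumulation point.

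Let $S_k$ be the segment $[x^k,x^{k+1}]$, and write
$$v_k=x^{k+1}-x^k,\qquad n_k=\nabla g(x^k),\qquad u_k=(-\sin\theta_k,\cos\theta_k,0).$$
Then $kv_k=u_k+o(1)$. The quadratic $\xi\mapsto g(x^k+\xi v_k)$ has second derivative $(1+o(1))/k^2$, and is exponentially small at $\xi=0$ and $\xi=1$. It follows that
$$k^2n_k^Tv_k\to-\tfrac12, \tag{5.1}$$
$$g=O(k^{-2})\quad\text{and}\quad k^2|\nabla g^Tv_k|\le\tfrac12+o(1)\qquad\text{on }S_k. \tag{5.2}$$

**ii) The gradients.** Let $\ell_k=x^k_1$. For $\beta\in[1,3]$ put
$$\delta_k(\beta)=\ell_k\eta_k-\beta\,n_k^Tv_k,\qquad p_k(\beta)=\beta v_k+\frac{\delta_k(\beta)}{|n_k|^2+\eta_k}\,n_k.$$
By (5.1), uniformly in $\beta$,
$$k^2\Big(\tfrac14|p_k(\beta)|^2-\delta_k(\beta)\Big)\to\tfrac14\beta^2-\tfrac12\beta.$$
The limit changes sign at $\beta=2$, its only zero in $[1,3]$. So there are $\beta_k\in[1,3]$, with $\beta_k\to2$, at which $\delta_k=\frac14|p_k|^2$. From now on $\delta_k$ and $p_k$ denote the values at $\beta_k$. Put
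$$G_k=-\beta_kv_k-\ell_kn_k=-\tfrac2k\,u_k-\ell_kn_k+o(1/k). \tag{5.3}$$

If $\nabla f(x^k)=G_k$ and $\rho=\frac14$, the solutions of (2.1) and (2.2) at $x^k$ are
$$d_0=p_k,\qquad \lambda_0=\ell_k-\frac{\delta_k}{|n_k|^2+\eta_k},\qquad d=\beta_kv_k,\qquad\lambda=\ell_k. \tag{5.4}$$
Indeed, the first equation of each system follows from (5.3). The second equations are
$$n_k^Td=\eta_k\ell_k-\delta_k=\eta_k\lambda-\tfrac14|d_0|^2,\qquad n_k^Td_0=\eta_k\ell_k-\delta_k+\frac{\delta_k|n_k|^2}{|n_k|^2+\eta_k}=\eta_k\lambda_0.$$
Since $\lambda_0\le\ell_k\le1$, Step 2 leaves $\rho=\frac14$ unchanged.

**iii) An approximate objective.** For $x_3>0$ put $\theta=1/x_3$ and
$$\varphi(x)=2\exp(-\theta)\,(1+x_1\sin\theta-x_2\cos\theta).$$
Put $\varphi=0$ for $x_3\le0$. Then $\varphi$ is $C^\infty$ and bounded on $\Omega$. Define the $C^2$ function
$$F(x)=\varphi(x)-x_1g(x)+\max\{0,|x|^2-4\}^3.$$
The last term makes $F$ coercive on $\Omega$, and it vanishes near $\bar x$ and near $S_k$.

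On $S_k$ we have $\theta_k\le\theta\le\theta_{k+1}$ and $(x_1,x_2)=(\cos\theta,\sin\theta)+O(1/k)$. Also,
$$(\partial_1\varphi,\partial_2\varphi)=2\exp(-\theta)(\sin\theta,-\cos\theta),$$
$$\partial_3\varphi=2\theta^2\exp(-\theta)\,\big[1+x_1\sin\theta-x_2\cos\theta-x_1\cos\theta-x_2\sin\theta\big].$$
The bracket is $O(1/k)$, so $\partial_3\varphi=O(k^{-2}\log^2k)$. Using (5.2), we obtain
$$\nabla F=-\tfrac2k\,u_k-x_1\nabla g+o(1/k)\qquad\text{on }S_k. \tag{5.5}$$
By (5.3), the error $w_k=G_k-\nabla F(x^k)$ is $o(1/k)$.

**iv) Removing the error.** Let $B_k$ be the closed ball of centre $x^k$ and radius $1/(4k)$. It lies in $\{x_3>0\}$, and $1/x_3=\log k+o(1)$ on $B_k\cup S_k$. So, for large indices, $B_j$ can meet $B_k\cup S_k$ only if $j/k=1+o(1)$. For such $j\ne k$, the first two coordinates give
$$|x^j-x^k|\ge(1+o(1))|\theta_j-\theta_k|\ge\frac{1+o(1)}k>\frac1{4j}+\frac1{4k}.$$
The balls are therefore disjoint from some index $k_0$ on.

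Take a smooth function $\chi$ supported in the unit ball, with $\chi(0)=1$, and set
$$\psi(x)=\sum_{k\ge k_0}\chi\big(4k(x-x^k)\big)\,w_k^T(x-x^k),\qquad f=F+\psi.$$
The $k$-th term has size $o(k^{-2})$, gradient $o(1/k)$ and Hessian $o(1)$. As the supports are disjoint, the series converges uniformly with its first two derivatives. Hence $f\in C^2$, $\psi$ is bounded, and every $\Omega_a$ is compact.

By construction, $\nabla f(x^k)=G_k$ and $\nabla\psi(\bar x)=0$. Only balls with $j/k=1+o(1)$ meet $S_k$, so $\nabla\psi=o(1/k)$ there. Thus (5.5) also holds for $f$.

**v) The linear search.** At $x^k$, formulas (5.4) give $d=\beta_kv_k$, and $\lambda$ has the sign of $\cos\theta_k$. By the definition of $\eta_{k+1}$, the applicable test, (2.3) or (2.4), reads
$$g(x^k+td)\le-\eta_{k+1}.$$
The left side is a strictly convex quadratic in $t$. The inequality holds at $t=0$, and is an equality at $t=1/\beta_k\le1\le T$. So $I(x^k)=[0,1/\beta_k]$, and the search runs over exactly $S_k$. On that segment, (5.2), (5.5) and $|x_1|\le1$ give
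$$k^2\,\nabla f^Tv_k\le-2+\tfrac12+o(1)<0.$$
The unique minimizer is therefore the endpoint $x^{k+1}$. Started at $x^{k_1}$ with $k_1$ large, the algorithm generates precisely $\{x^k\}_{k\ge k_1}$.

**vi) The accumulation point.** At $\bar x=(-1,0,0)$ we have $g=0$ and $\nabla\varphi=\nabla\psi=0$. Hence $\nabla f(\bar x)=\nabla g(\bar x)\ne0$. The only possible multiplier is $-1$, so $\bar x$ is not a Kuhn-Tucker point. ∎

The case $T=\infty$ disproves Theorem 3.1 of [1]. The case $T=1$ shows that $\sigma>0$ cannot be dropped from our Theorem 3.1(c), and that Corollary 3.1 does not extend to every finite $T$ when the constraints are nonlinear. We do not claim that $T<\infty$ is necessary when $\sigma>0$.

## REFERENCES

[1] J. Herskovits, *A two-stage feasible direction algorithm for nonlinearly constrained optimization*, research report. Journal version: *A two-stage feasible directions algorithm for nonlinear constrained optimization*, Math. Programming 36 (1986), 19–38.

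[2] E. R. Panier, A. L. Tits and J. N. Herskovits, *A QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization*, SIAM J. Control Optim. 26 (1988), 788–811.

[3] I. M. Bomze, P. Mertikopoulos, W. Schachinger and M. Staudigl, *Hessian barrier algorithms for linearly constrained optimization problems*, arXiv:1809.09449.

[4] K. Ding and K.-C. Toh, *On exploration of an interior mirror descent flow for stochastic nonconvex constrained problem*, arXiv:2507.15264.

[5] S. Bakhtiari and A. L. Tits, *A simple primal-dual feasible interior-point method for nonlinear programming with monotone descent*, Comput. Optim. Appl. 25 (2003), 17–38.

[6] P.-A. Absil, R. Mahony and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim. 16 (2005), 531–547.

[7] D. Q. Mayne and E. Polak, *Feasible directions algorithms for optimization problems with equality and inequality constraints*, Math. Programming 11 (1976), 67–80.

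[8] M. Besançon and T. Q. Le, *On the iterate convergence of AdaGrad for generalized smooth convex optimization*, arXiv:2608.00482.
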